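# Random Walk Gradient Descent without Mixing: Worst-Case Optimal Rates on Unknown Graphs for Randomly Drawn Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence bounds for random walk gradient descent involve a mixing or hitting time, and they deteriorate on large, poorly connected networks. We remove this dependence for smooth convex losses that are identically distributed, each independent of the losses outside a set of at most $b$ nodes. We replace the Metropolis–Hastings walk by a push–pull walk, which also uses only the degrees of neighbors and keeps no state at the nodes. On every connected $N$-node graph, and on every sequence of such graphs fixed in advance, $T$ updates cost at most $3T+\ln N$ expected hops. They give the error that is minimax optimal for about $\min\{\sqrt T,N\}/b$ independent samples.**

**For the population loss and $T\ge\ln N$, this is optimal up to a constant in the worst case over graphs, among all protocols whose nodes initially know the degrees but not the identities of their neighbors. In contrast, Metropolis–Hastings can need $\Omega(N)$ hops for constant accuracy. For noiseless least squares with independent standard Gaussian features in dimension $d$ and $N\ge Cd$, our walk reaches relative error $\alpha$ with probability $0.9$ in $O(d^2\ln(2/\alpha))$ updates on every connected graph.**

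***Index Terms*—Random walks, SGD, decentralized learning, message complexity.**

## I. Introduction

In random walk gradient descent (RWGD), a token carries a model through a network, and the nodes that hold it apply gradient steps on their own data. The method needs no server, no routing tables and no memory at the nodes. Ayache and El Rouayheb [1] asked how the token should choose its way so that the model is learned quickly. They compared two Metropolis–Hastings walks, one uniform and one weighted by the local smoothness constants. Both of their bounds contain the inverse spectral gap of the walk.

Later analyses have the same feature. On a ring of $N$ nodes, they give nothing before about $N^2$ hops. Such a delay is unavoidable for a diffusive walk if an adversary places the data. However, in the experiments of [1] the data are drawn independently of the graph. More generally, users may differ greatly from one another while being correlated with only a few other users. The token then needs to meet new data, but it need not cross the network.

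We determine what local routing can achieve in this setting. Our contributions are the following.

1) We show that the mixing time can be replaced by the expected number of returns to a node (Theorem 1). This holds for identically distributed, locally dependent, smooth convex losses and for any Markov chain independent of them. The chain need not be reversible, ergodic or time-homogeneous.
2) We give a degree-based walk that returns to a node $O(\sqrt T+T/N)$ times in expectation during $T$ updates, on every predetermined sequence of connected graphs. For independent losses and $n\le N$, RWGD then achieves the accuracy of $n$ samples in $O(n^2+\ln N)$ expected hops (Theorem 2).
3) We prove a matching lower bound for the population loss, up to the additive $\ln N$, when neighbor identities are initially unknown (Theorem 3). It allows gossip, several tokens, unlimited memory and messages of any length. The smoothness constant in both bounds is the expected maximum of $n$ local constants, which lies between the average and the supremum compared in [1].
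4) For the noiseless Gaussian least squares problem simulated in [1], with $N\ge Cd$, we prove linear convergence at a rate that depends neither on the graph nor on $N$ (Theorem 4).

## II. Model

### A. Network model and problem formulation

The node set is $V=\{1,\dots,N\}$, with $N\ge2$. Between updates $t$ and $t+1$, the network is a connected undirected graph $G_t$. The sequence $(G_t)$ is fixed in advance and is unknown to the algorithm. We write $\mathcal N(i)$ and $\deg(i)$ for the neighbors and the degree of $i$ in the current graph.

Node $i$ holds a random loss $f_i:\mathbb R^d\to\mathbb R$ and a smoothness bound $L_i>0$. The model lies in a convex compact set $\mathcal W$ of diameter at most $R$. We consider the network loss of [1] and the population loss,

$$f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad F(w)=\mathbb E f_1(w).$$

Let $w^*$ minimize $F$ over $\mathcal W$.

The token starts at node 1, and each hop costs one message. The last holder outputs the model. As in [1], delivery to node 1 is a separate final step. On a fixed graph, recording and retracing the route at most doubles the number of hops.

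Our lower bounds apply to a much larger class, which we call *local protocols*. These run in synchronous rounds on a fixed connected graph.

- Each node has an identity, unlimited memory and access to shared randomness. It knows its own loss and the numerical parameters of the problem, including $N$ and the law of $L_1$.
- Each node has numbered ports and knows the degree of the neighbor behind each port. It learns anything else about that neighbor only through messages.
- Any node may send messages of any length at any time.
- A single output is produced, by node 1 or by a node reached by a chain of messages from node 1.

A protocol has *budget* $T$ if its expected number of messages is at most $T$ on every instance.

### B. Existing algorithms

*Markov chain SGD:* Rates governed by the mixing time or the spectral gap appear in [1]–[3]. Even [4] proves lower bounds in terms of the hitting time for worst-case losses, and gives a variance-reduced method governed by that time. Liu, Dwyer and El Rouayheb [5] study how weighted Metropolis walks become trapped, and add jumps to release them.

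*Learning from reused samples:* The closest work is that of Wang, Lei, Ying and Zhou [6]. They bound the population loss of Markov chain SGD on independent data using stability, but their optimization error still contains the spectral gap. Agarwal et al. [7] use stability for data echoing, where each fresh batch is repeated for several consecutive steps. Our proof builds on their idea and on the stability arguments of [8], [9]. Here the repetitions occur at random times and in random numbers.

*Gossip SGD:* Vogels, Hendrikx and Jaggi [10] show that an effective number of neighbors can describe gossip learning better than the spectral gap does. In their setting all nodes communicate in every round.

*Walks with local rules:* Simple random walk visits $k$ nodes in $O(k^3)$ expected steps [11]. Edge weights $1/\min\{\deg(i),\deg(j)\}$ were proposed in [12], and they give cover time $O(N^2)$ [13]. Our weights are within a factor of two of these. They are also the contact rates of asynchronous gossip with uniformly chosen neighbors [14]. Return probabilities on changing graphs are studied in [15].

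*Drawbacks of these approaches:* The token bounds above become arbitrarily weak as the graph grows. For Metropolis–Hastings this reflects the actual behavior of the walk, even with independent data (Proposition 11). A guarantee for all graphs therefore needs both a different analysis and a different walk.

## III. Algorithm

The uniform Metropolis–Hastings walk gives the edge $\{i,j\}$ the weight $\min\{1/\deg(i),1/\deg(j)\}$. We replace the minimum by the sum:

$$c(i,j)=\frac1{\deg(i)}+\frac1{\deg(j)},\qquad c(i)=\sum_{j\in\mathcal N(i)}c(i,j).$$

The first term corresponds to $i$ pushing the token to a random neighbor. The second corresponds to $j$ pulling it. The holder simulates both, so no requests are sent. A node with large $c(i)$ often relays the token without updating it.

**Algorithm 1** Push–Pull Random Walk GD

> **Initialization:** $v_1=1$, $w_1\in\mathcal W$, step size $\gamma$, threshold $M$.
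>
> **for** $t=1$ **to** $T$ **do**
>
> 1. $w_{t+1}=\Pi_{\mathcal W}\big(w_t-\gamma\min\{1,M/L_{v_t}\}\nabla f_{v_t}(w_t)\big)$.
> 2. Set $i\leftarrow v_t$.
> 3. With probability $1/(1+c(i))$, set $v_{t+1}\leftarrow i$. Otherwise, send the token to a neighbor $j$ chosen with probability $c(i,j)/c(i)$, set $i\leftarrow j$, and repeat step 3.
>
> **end for**
>
> **Return:** $\bar w_T=\frac1T\sum_{t=1}^T w_t$.

Here $\Pi_{\mathcal W}$ is the Euclidean projection.

**Remark 1.** *The token carries the model, a running sum and a counter. Routing uses no history and does not depend on the data. A large $L_i$ shortens the step at node $i$ and has no effect on the walk.*

## IV. Convergence Analysis

We first state a bound for an arbitrary chain, then apply it to Algorithm 1, and then give the lower bound. Throughout, $C$ and $c_0$ are positive absolute constants.

**Assumption 1.** *The pairs $(f_i,L_i)$ are identically distributed. Each $f_i$ is convex with $L_i$-Lipschitz gradient. Moreover, $F$ is finite, $\mathbb EL_i<\infty$, and $\mathbb E\|\nabla f_i(w^*)\|^2\le\sigma^2$.*

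**Assumption 2.** *There are fixed sets $B_i\ni i$ with $|B_i|\le b$, and with $j\in B_i$ if and only if $i\in B_j$, such that $(f_i,L_i)$ is independent of the family $(f_j,L_j)_{j\notin B_i}$.*

Independent losses have $b=1$. The algorithm does not know the sets $B_i$. Define

$$L_{[n]}=\mathbb E\max\{L^{(1)},\dots,L^{(n)}\},\qquad \varepsilon_n=\frac{L_{[n]}R^2}{n}+\frac{\sigma R}{\sqrt n},$$

where the $L^{(j)}$ are independent copies of $L_1$. Thus $L_{[1]}$ is the mean smoothness, and $L_{[n]}$ increases to the essential supremum. For $m\ge n$ we have $\varepsilon_m\ge(n/m)\varepsilon_n$.

**Condition 1.** *For an integer $n\ge1$, the parameters are*

$$M=2L_{[n]},\qquad \gamma=\frac{\eta n}{T},\qquad \eta=\min\Big\{\frac1{12M},\frac{R}{\sigma\sqrt n}\Big\}.$$

For a Markov chain with transition matrices $P_t$, define the *return count*

$$g=\max_{r\le T}\ \max_{i,j\in V}\ \sum_{t=r}^{T}(P_r\cdots P_{t-1})(i,j),$$

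where an empty product is $I$. It bounds the expected number of present and future visits to any given node. Note that $g\ge\max\{1,T/N\}$.

**Theorem 1** (Returns replace mixing)**.** *Under Assumptions 1 and 2, let $(v_t)$ be any Markov chain independent of the losses. Suppose $nbg\le T$, and apply step 1 of Algorithm 1 along the chain under Condition 1. Then*

$$\mathbb E\big[F(\bar w_T)-F(w^*)\big]\le C\varepsilon_n,\qquad \mathbb E\big[f(\bar w_T)-\min_{\mathcal W}f\big]\le C\varepsilon_n. \tag{1}$$

**Theorem 2** (Convergence rate of Algorithm 1)**.** *On every predetermined sequence of connected graphs, Algorithm 1 makes at most $3T+\ln N$ hops in expectation, and its return count satisfies $g\le9\sqrt T+2T/N$. Under Assumptions 1 and 2 and Condition 1, it satisfies (1) with*

$$n=\Big\lceil\frac{\min\{\sqrt T,N\}}{22b}\Big\rceil. \tag{2}$$

**Theorem 3** (Lower bound)**.** *Fix $N,T,b,\sigma,R$ and any law of $L_1$ with finite mean, and define $n$ by (2). For every local protocol with budget $T$, there are a fixed connected graph and one-dimensional losses satisfying Assumptions 1 and 2 for which its output $\hat w\in\mathcal W$ has*

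$$\mathbb E\big[F(\hat w)-F(w^*)\big]\ge c_0\,\varepsilon_n.$$

For $T\ge\ln N$, Algorithm 1 is a local protocol with budget $4T$. Replacing $T$ by $4T$ at most doubles (2). Hence Algorithm 1 is minimax optimal among local protocols, up to a constant, for every law of the smoothness constants.

**Remark 2.** *The information assumption in Theorem 3 is needed. On a fixed graph, depth-first search finds $k$ nodes in $2k$ hops if neighbor identities are known and the token lists the visited nodes. Without identities it takes $O(k^2)$ hops, using state at the nodes. Algorithm 1 matches the latter cost, up to $\ln N$, without state and on changing graphs. Also, (1) stops improving at $T=N^2$, where it reaches the statistical accuracy of the whole data set.*

The next result concerns the problem simulated in [1]. It holds to arbitrary accuracy, however often the data are reused.

**Theorem 4** (Linear convergence)**.** *Let $f_i(w)=\frac12(x_i^\top w-x_i^\top w^*)^2$, where the $x_i$ are independent standard Gaussian vectors in $\mathbb R^d$. Use the update $w_{t+1}=w_t-\nabla f_{v_t}(w_t)/\|x_{v_t}\|^2$. For $\alpha,\delta\in(0,1)$, put*

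$$k=\lceil18d+6\ln(4/\delta)\rceil,\qquad J=\lceil8\log_2(2/(\alpha\delta))\rceil.$$

*(a) Suppose the walk is independent of the data, and each block of $\ell$ updates contains at least $k$ distinct nodes with probability at least $1/2$, given the earlier trajectory. Then $\|w_{J\ell+1}-w^*\|\le\alpha\|w_1-w^*\|$ with probability at least $1-\delta$.*

*(b) If $N\ge44k$, the push–pull walk has this property with $\ell=(44k)^2$ on every predetermined sequence of connected graphs.*

*(c) For every local protocol with budget $T\le(d/104)^2$, there are a connected graph and a unit vector $w^*$ such that $\|\hat w-w^*\|^2\ge1/2$ with probability at least $1/8$.*

## V. Technical proofs

We begin with a lemma that controls the total influence of a node on the iterate. Bounding the largest number of visits would lose a logarithm. We avoid this with the self-bounding argument used for Hardy's inequality.

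**Lemma 5** (Accumulated steps)**.** *In the setting of Theorem 1, let $a_t\ge0$ be a square-integrable function of the data and of $v_1,\dots,v_t$. Put*

$$A_t(j)=\sum_{s\le t:\,v_s=j}a_s,\qquad A_t(B)=\sum_{j\in B}A_t(j),\qquad \mathcal A=\frac1T\sum_{t=1}^T\mathbb Ea_t^2.$$

*Then both $\frac1T\sum_t\mathbb EA_t(B_{v_t})^2$ and $\frac1N\sum_i\mathbb EA_T(B_i)^2$ are at most $4b^2g^2\mathcal A$.*

*Proof.* Let $z_r=2a_rA_r(v_r)$ and $Z=\sum_r\mathbb Ez_r<\infty$. Since $A^2-(A-a)^2\le2aA$,

$$A_t(j)^2\le\sum_{r\le t:\,v_r=j}z_r. \tag{3}$$

Condition on the data and on $v_1,\dots,v_r$. This fixes $z_r$, and the expected number of visits to any given node from time $r$ on is at most $g$. Therefore $\sum_t\mathbb EA_t(v_t)^2\le gZ$. Cauchy–Schwarz now gives $Z\le2\sqrt{T\mathcal A}\sqrt{gZ}$, that is, $Z\le4gT\mathcal A$.

Next use $A_t(B_i)^2\le b\sum_{j\in B_i}A_t(j)^2$, together with (3) and the symmetry of the sets $B_i$:

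$$\sum_t\mathbb EA_t(B_{v_t})^2\le b\sum_r\mathbb E\big[z_r\,\#\{t\in[r,T]:v_t\in B_{v_r}\}\big]\le b^2gZ.$$

Similarly, $\sum_i\mathbb EA_T(B_i)^2\le b^2Z$. Both claims follow, the second because $T/N\le g$. ∎

### Proof of Theorem 1

*Truncation.* By Markov's inequality, $n$ independent copies of $L_1$ are all at most $M$ with probability at least $1/2$. Hence $\mathbb P(L_1>M)\le1/n$. Considering the events on which exactly one copy exceeds $M$ gives $L_{[n]}\ge\frac n2\mathbb E[L_1\mathbf 1_{L_1>M}]$. In particular,

$$\tfrac12R^2\,\mathbb E(L_1-M)_+\le\varepsilon_n. \tag{4}$$

Let $h_i=\min\{1,M/L_i\}f_i$, which is convex and $M$-smooth. Put $\xi_i=\nabla h_i(w^*)$ and $\bar\xi=\mathbb E\xi_i$. Then $\mathbb E\|\xi_i\|^2\le\sigma^2$, and Cauchy–Schwarz gives

$$\|\bar\xi-\nabla F(w^*)\|\le\sigma/\sqrt n. \tag{5}$$

Define

$$D_i(w)=h_i(w)-h_i(w^*)-\langle\xi_i,w-w^*\rangle,\qquad D(w)=\mathbb ED_i(w).$$

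Each $\psi\in\{D_i,D\}$ is nonnegative and $M$-smooth, so

$$\|\nabla\psi(w)\|^2\le2M\psi(w),\qquad \psi(w)\le2\psi(w')+M\|w-w'\|^2. \tag{6}$$

Take $a_t=\|\nabla h_{v_t}(w_t)\|$ in Lemma 5, and set

$$\mathcal D=\frac1T\sum_t\mathbb ED_{v_t}(w_t),\qquad \Lambda=\frac1T\sum_t\mathbb E\langle\nabla F(w^*),w_t-w^*\rangle.$$

Both are finite and nonnegative. By (6),

$$\mathcal A\le4M\mathcal D+2\sigma^2. \tag{7}$$

*Leaving out a neighborhood.* Let $w_t^{(i)}$ be the iterates along the same trajectory when all updates at nodes of $B_i$ are skipped. Outside $B_i$, both runs apply the same map, which is nonexpansive because $\gamma\le\eta\le2/M$. Inside $B_i$, the true run moves by at most $\gamma a_t$. Hence $\|w_t-w_t^{(i)}\|\le\gamma A_t(B_i)$.

Since $\gamma bg\le\eta$, Lemma 5 yields

$$\frac1T\sum_t\mathbb E\|w_t-w_t^{(v_t)}\|^2\le4\eta^2\mathcal A,\qquad \max_{t\le T}\frac1N\sum_i\mathbb E\|w_t-w_t^{(i)}\|^2\le4\eta^2\mathcal A. \tag{8}$$

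Given the whole trajectory, $w_t^{(i)}$ is independent of $(f_i,L_i)$, and this pair has its original law. So, both for a fixed $i$ and for $i=v_t$,

$$\mathbb E\langle\xi_i-\bar\xi,w_t^{(i)}-w^*\rangle=0,\qquad \mathbb ED_i(w_t^{(i)})=\mathbb ED(w_t^{(i)}). \tag{9}$$

*The loss along the walk.* Convexity gives

$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\gamma\big(h_{v_t}(w_t)-h_{v_t}(w^*)\big)+\gamma^2a_t^2.$$

Summing over $t$, and using $\gamma T=\eta n$ and $\gamma\le\eta$,

$$\mathcal D+\frac1T\sum_t\mathbb E\langle\xi_{v_t},w_t-w^*\rangle\le\frac{R^2}{2\eta n}+\frac\eta2\mathcal A.$$

By (5), (8), (9) and Cauchy–Schwarz, the second term on the left is at least

$$\Lambda-\sigma R/\sqrt n-2\eta\sigma\sqrt{\mathcal A}.$$

Using $2\sigma\sqrt{\mathcal A}\le\sigma^2+\mathcal A$ and (7), we obtain

$$\mathcal D+\Lambda\le\frac{R^2}{2\eta n}+\frac{\sigma R}{\sqrt n}+4\eta\sigma^2+6\eta M\mathcal D\le12\varepsilon_n+\frac{\mathcal D}2.$$

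Consequently,

$$\mathcal D\le24\varepsilon_n,\qquad \Lambda\le12\varepsilon_n,\qquad 4M\eta^2\mathcal A\le\tfrac19\mathcal D+\tfrac23\varepsilon_n\le4\varepsilon_n. \tag{10}$$

*The population loss.* Apply (6), then (9), then (6) again:

$$\mathbb ED(w_t)\le4\,\mathbb ED_{v_t}(w_t)+3M\,\mathbb E\|w_t-w_t^{(v_t)}\|^2.$$

By (8) and (10), $\frac1T\sum_t\mathbb ED(w_t)\le108\varepsilon_n$. The function $f_i-h_i$ is $(L_i-M)_+$-smooth, so (4) gives, for $w\in\mathcal W$,

$$F(w)-F(w^*)\le\langle\nabla F(w^*),w-w^*\rangle+D(w)+\varepsilon_n.$$

Averaging over $t$ and applying Jensen's inequality proves the first bound in (1).

*The network loss.* For $u\in\mathcal W$ we have $f(u)\ge f(w^*)+\langle\nabla f(w^*),u-w^*\rangle$ and $\langle\nabla F(w^*),u-w^*\rangle\ge0$. Thus, for $w\in\mathcal W$,

$$\begin{aligned}f(w)-\min_{\mathcal W}f\le{}&\frac1N\sum_i\Big(D_i(w)+\tfrac12R^2(L_i-M)_+\Big)\\&+\langle\nabla F(w^*),w-w^*\rangle+R\|\nabla f(w^*)-\nabla F(w^*)\|.\end{aligned}$$

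By Assumption 2, the last norm has mean square at most $b\sigma^2/N$. This is at most $\sigma^2/n$, since $nb\le T/g\le N$. Also, (6) and (8)–(10) give

$$\frac1N\sum_i\mathbb ED_i(w_t)\le4\,\mathbb ED(w_t)+12\varepsilon_n.$$

Put $w=w_t$, average over $t$, and use (4), (10) and Jensen's inequality. This proves the second bound. ∎

We turn to the walk. Let $K$ be the Laplacian of a connected graph with weights $c(i,j)$. For vectors $p,q$,

$$q^\top Kp=\sum_i\frac1{\deg(i)}\sum_{j\in\mathcal N(i)}(p_j-p_i)(q_j-q_i). \tag{11}$$

The next lemma is an inequality of Nash type [16]. It uses the classical bound on the degree sum along a shortest path, as in [12]. It requires no bound on the degrees.

**Lemma 6.** *If $p$ is a probability vector with largest entry $m\ge2/N$, then $p^\top Kp\ge m^3/32$.*

*Proof.* Let $S=\{i:p_i>m/2\}$ and $k=|S|$. Then $k<2/m\le N$. Take a shortest path from a maximizer $i_0$ to $V\setminus S$, and delete its last node. This leaves $i_0,\dots,i_r\in S$.

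For $s<r$, all neighbors of $i_s$ lie in $S$. No node is adjacent to more than three nodes of a shortest path. Hence $\sum_{s<r}\deg(i_s)\le3k$.

The node $i_r$ has at least one neighbor outside $S$ and at most $k-1$ inside. So at least a fraction $1/k$ of its neighbors lie outside $S$. Keeping the corresponding terms of (11),

$$p^\top Kp\ge\sum_{s<r}\frac{(p_{i_s}-p_{i_{s+1}})^2}{\deg(i_s)}+\frac{(p_{i_r}-m/2)^2}{k}\ge\frac{(m/2)^2}{4k}\ge\frac{m^3}{32}.$$

The middle step is Cauchy–Schwarz. ∎

### Proof of Theorem 2

*Transition matrix.* Let $K_t$ be the weighted Laplacian of $G_t$. Conditioning on the first decision in step 3 gives

$$(1+c(i))P_t(i,\cdot)=e_i^\top+\sum_{j\in\mathcal N(i)}c(i,j)P_t(j,\cdot).$$

Thus $P_t=(I+K_t)^{-1}$. This matrix is symmetric and stochastic, and its entries are positive.

*Hops.* Let $q$ and $p$ be the laws of $v_t$ and $v_{t+1}$, so that $q=p+K_tp$. At node $j$, a decision to send is $c(j)$ times as likely as a decision to stop. The expected number of hops between the two updates is therefore

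$$\sum_jc(j)p_j=1+\sum_i\frac1{\deg(i)}\sum_{j\in\mathcal N(i)}p_j.$$

For $x>0$ we have $x\le2+(x-1)\ln x$. This is clear for $x\le2$, and otherwise follows from $\ln x\ge1-1/x$. Applying it to $x=p_j/p_i$ and using (11),

$$\sum_jc(j)p_j\le3+(\ln p)^\top K_tp.$$

Concavity of the entropy $H$ gives $H(q)\le H(p)-(\ln p)^\top K_tp$. So the expected number of hops is at most $3+H(p)-H(q)$. The sum over $t$ telescopes and is at most $3T+\ln N$.

*Returns.* Start from a point mass and apply any $s$ matrices of the form $(I+K)^{-1}$. Call the result $p^{(s)}$, and put $y_s=\|p^{(s)}\|^2$. Then $y_0=1$ and

$$y_{s-1}\ge y_s+2\,p^{(s)\top}Kp^{(s)},$$

where $K$ is the last Laplacian used. In particular $y_s$ is nonincreasing.

Suppose $y_s\ge2/N$. The largest entry of $p^{(s)}$ is at least $y_s$, so Lemma 6 gives $y_{s-1}\ge y_s(1+y_s^2/16)$. Since $(1+x)^{-2}\le1-16x/9$ on $[0,1/16]$, it follows that $y_s^{-2}\ge y_{s-1}^{-2}+1/9$. In all cases, therefore,

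$$y_s\le\max\Big\{\frac2N,\frac3{\sqrt{s+9}}\Big\}.$$

Split a product of $s$ transition matrices into factors of lengths $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. The estimate applies to the rows of the first factor. By symmetry of each $P_t$, it also applies to the columns of the second. By Cauchy–Schwarz, every entry of the product is at most $2/N+3\sqrt2/\sqrt{s+1}$. Summing over $0\le s<T$,

$$g\le9\sqrt T+\frac{2T}N\le\frac{11T}{\min\{\sqrt T,N\}}. \tag{12}$$

*Error.* If $n\ge2$ in (2), then $n\le\min\{\sqrt T,N\}/(11b)$. So $nbg\le T$ and Theorem 1 applies. If $n=1$, then for any output in $\mathcal W$ both expected errors are at most $\frac12L_{[1]}R^2+\sigma R$, by smoothness and convexity. ∎

The lower bound uses two lemmas. The first is the edge-crossing argument from distributed computing [17], [18], applied to a small part of the network.

**Lemma 7** (A hidden exit)**.** *For all $N$ and $T$, there are a set $U\subseteq V$ with $|U|\le52\min\{\sqrt T,N\}$ and a random connected graph, independent of the data, with the following property. For every local protocol with budget $T$, there is a function $\tilde w$ of the random seed and the data in $U$ such that $\mathbb P(\hat w=\tilde w)\ge7/8$.*

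*Proof.* Let $k=\lceil23\sqrt T\rceil+2\le26\sqrt T$. If $N<2k$, take $U=V$ and any fixed connected graph.

Otherwise, form disjoint $k$-cliques on $U\ni1$ and $U'$. Attach the remaining nodes as leaves to one node $o\in U'$. Call this disconnected graph $G^0$. Choose a uniform edge $\{x,y\}$ in $U$ and a uniform edge $\{x',y'\}$ in $U'\setminus\{o\}$. Replace them by $\{x,x'\}$ and $\{y,y'\}$, keeping the same ports. The new graph is connected. All four endpoints have degree $k-1$, so no node's initial information changes.

Run the protocol on $G^0$ with the same data and seed. Let $\tilde w$ be the first output made in $U$, or $0$ if there is none. It depends only on the seed and the data in $U$.

The run on $G^0$ is independent of the two chosen edges. So its first $16T$ messages use one of them with probability at most $16T/\binom{k-1}2\le1/16$. The true run sends more than $16T$ messages with probability at most $1/16$.

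The two runs agree until a message is sent through one of the four changed ports. Outside these two events, the true run sends no such message. Its output is then made in $U$ and equals $\tilde w$. ∎

The second lemma uses Le Cam's two-point method. For constant $L_1$, bounds of this form are standard [19].

**Lemma 8** (Few samples)**.** *Fix $m,\sigma,R$ and the law of $L_1$. There are four laws of $(f_1,L_1)$ satisfying Assumption 1 on $\mathcal W=[-R/2,R/2]$ with the following property. Let $\tilde w$ be a fixed function of $m$ independent draws and an independent seed. If $\hat w\in\mathcal W$ and $\mathbb P(\hat w=\tilde w)\ge7/8$ under each law, then $\mathbb E[F(\hat w)-F(w^*)]\ge\varepsilon_m/240$ under one of them.*

*Proof.* We construct two pairs of laws, each indexed by $s\in\{-1,1\}$. In each pair, the two laws of the $m$ draws have total variation distance at most $1/2$. Then $\mathbb P_s(s\tilde w\le0)\ge1/4$ for one of the signs, and so $\mathbb P_s(s\hat w\le0)\ge1/8$.

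For the first pair, write $L_1=q(\omega)$, with $q$ nonincreasing and $\omega$ uniform on $(0,1)$. Put $p=1/(2m)$ and

$$f_1(w)=\mathbf 1_{\omega\le p}\,\tfrac12L_1(w-sR/2)^2.$$

The gradient vanishes at $w^*=sR/2$, and the total variation distance is at most $mp=1/2$. Let $a=\int_0^pq$. Then $L_{[m]}\le q(p)+ma\le3ma$. The event $s\hat w\le0$ costs at least $aR^2/8$. So the expected error is at least $L_{[m]}R^2/(192m)$.

For the second pair, let $f_1(w)=-\sigma\zeta w$. Here $\zeta\in\{-1,1\}$ is independent of $L_1$ and has mean $s\beta$, with $\beta=1/\sqrt{8m}$. The relative entropy per draw is $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$, so Pinsker's inequality gives total variation at most $1/2$. The event $s\hat w\le0$ costs at least $\sigma\beta R/2$. So the expected error is at least $\sigma R/(46\sqrt m)$.

The larger of the two bounds is at least $\varepsilon_m/240$. ∎

### Proof of Theorem 3

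Take $U$ from Lemma 7 and split it into $\lceil|U|/b\rceil\le1144n$ groups of size at most $b$. Give the members of each group the same draw. Draw independently for different groups and for the nodes outside $U$. Assumption 2 holds.

Lemma 8 with $m=1144n$ gives expected error at least $\varepsilon_m/240\ge c_0\varepsilon_n$. This is an average over the random graph, so it holds for some fixed graph. ∎

For least squares, we need a contraction that holds for all starting vectors at once, because the iterate at the start of a block depends on the data.

**Lemma 9.** *Fix a sequence of nodes containing at least $k$ distinct ones. Let $\Phi$ be the product, in that order, of the projections $I-x_ix_i^\top/\|x_i\|^2$, with the $x_i$ as in Theorem 4. Then $\mathbb P(\|\Phi\|>1/2)\le e^{3d-k/6}$.*

*Proof.* Apply the projections to a fixed unit vector $u$. A repeated node does not increase the norm. At a new node, the feature is independent of everything used so far. The squared norm is then multiplied by $1-Y/d$, where, given the past, $Y/d$ is distributed as a squared coordinate of a uniform unit vector. If the current vector is zero, define $Y$ using any fixed direction.

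We have $\mathbb EY=1$ and $\mathbb EY^2\le3$, so $\mathbb Ee^{-Y/3}\le1-\frac13+\frac16\le e^{-1/6}$. Hence

$$\mathbb P(\|\Phi u\|>1/4)\le\mathbb P(Y_1+\dots+Y_k<d\ln16)\le16^{d/3}e^{-k/6}.$$

The unit sphere has a $1/2$-net with at most $5^d$ points, and $\|\Phi\|$ is at most twice the maximum of $\|\Phi u\|$ on that net. A union bound finishes the proof. ∎

### Proof of Theorem 4

(a) Each update multiplies $w_t-w^*$ by the projection of Lemma 9. Call a block *wide* if it contains at least $k$ distinct nodes. The number of wide blocks among the first $J$ stochastically dominates a binomial variable with parameters $J$ and $1/2$. It is therefore at least $J/4$, except with probability $e^{-J/8}\le\delta/2$.

Given the trajectory, each wide block has norm greater than $1/2$ with probability at most $\delta/4$. By Markov's inequality, at least half of the wide blocks have norm at most $1/2$, except with probability $\delta/2$. This step needs no independence between blocks. All other blocks have norm at most one, so the whole product has norm at most $2^{-J/8}\le\alpha$.

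(b) Let $n_j$ count the updates at node $j$ in a block. Since $\sqrt\ell\le N$, applying (12) with horizon $\ell$ gives $\mathbb E\sum_jn_j^2\le2\ell\cdot11\sqrt\ell$, conditionally on the earlier trajectory. With probability at least $1/2$, the sum is at most $44\ell^{3/2}$. The number of distinct nodes is then at least $\ell^2/\sum_jn_j^2\ge\sqrt\ell/44=k$.

(c) Lemma 7 gives $|U|\le d/2$. Choose $w^*$ uniformly on the unit sphere, and let $u$ be its component orthogonal to the features in $U$. That subspace has dimension at least $d/2$, so $\|u\|^2\ge1/2$ with probability at least $1/2$.

Replacing $u$ by $-u$ preserves the law of $w^*$ and the data in $U$. For at least one of the two signs, $\|\tilde w-w^*\|\ge\|u\|$. Thus $\|\hat w-w^*\|^2\ge1/2$ with probability at least $1/4-1/8$. Averaging yields a fixed graph and a fixed $w^*$. ∎

## VI. Examples

We finish with analytic comparisons on fixed graphs. No simulations are used.

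A *degree-based rule* runs step 3 of Algorithm 1 with symmetric positive weights $\varphi(\deg(i),\deg(j))$. Its chain $(I+K_\varphi)^{-1}$ has uniform stationary law, so its long-run cost is $\frac2N\sum_{\{i,j\}}\varphi(\deg(i),\deg(j))$ hops per update, where the sum is over edges. For push–pull this cost is exactly 2.

**Proposition 10.** *Let $g$ be the push–pull return count on a fixed connected graph.*

*(a) Suppose $V$ is partitioned into connected parts of size at least $m$. Suppose each part, with its internal edges and conductances $c(i,j)$, has effective resistances at most $\rho$. Then $g\le1+2\rho+2T/m$.*

*(b) If a degree-based rule costs at most 2 hops per update on all connected graphs, then its return count $g_\varphi$ on this graph satisfies $g\le3g_\varphi$.*

*Proof.* For $\lambda\ge0$,

$$\frac1{\lambda+1/T}\le\sum_{s=0}^{T-1}(1+\lambda)^{-s}\le1+\frac2{\lambda+1/T}.$$

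The largest entry of a positive semidefinite matrix is on its diagonal. So $\max\{1,r\}\le g\le1+2r$, where $r=\max_i\big((K+I/T)^{-1}\big)_{ii}$. The same holds for any other edge weights, and lowering weights can only increase $r$.

For (a), delete the edges between parts. In the part containing $i$, the constant eigenvector contributes at most $T/m$ to the diagonal entry. The other eigenvectors contribute at most $(e_i-\bar e)^\top K^+(e_i-\bar e)$, where $K^+$ is the pseudoinverse of that part's Laplacian and $\bar e$ is the uniform law on it. By convexity, this is at most $\rho$.

For (b), the cost condition on the complete bipartite graph with sides $x$ and $y$ reads $2xy\varphi(x,y)/(x+y)\le2$. Thus $\varphi(x,y)\le1/x+1/y$, and $g\le1+2r_\varphi\le3g_\varphi$. ∎

Consider independent losses. Bounded-degree expanders and tori of fixed dimension at least three have $\rho=O(1)$ [20]. For $T\le N$, Theorem 1 then gives error $O(\varepsilon_T)$, as if every update used a fresh sample. The planar torus loses at most a logarithm. For communities that are cliques of size at least $m$, where no node has more outside than inside neighbors, $\rho\le2$. The error is then $O(\varepsilon_T)$ for $T\le m$, however weakly the communities are linked.

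The last result shows that the choice of walk matters, and that the return count cannot be improved in Theorem 1.

**Proposition 11.** *Let the losses be independent, and let $\hat w\in\mathcal W$ be any estimator based on a walk's trajectory and the losses it meets.*

*(a) Suppose all $L_i$ are equal. For odd $N$ there is a tree on which either Metropolis–Hastings walk of [1], stopped within $T\le(N-1)/32$ hops, has worst-case population error at least $\varepsilon_2/240$.*

*(b) Suppose the walk is a time-homogeneous chain independent of the losses, and $P^s(i,i)$ does not depend on $i$ for any $s$. After $T$ updates, the worst-case population error is at least $c_0\varepsilon_{\lfloor T/g\rfloor}$.*

*Proof.* (a) Join $s=(N-1)/2$ paths of length two at a common center, and start at a leaf. With equal $L_i$ the two walks coincide. A hop from the middle of a leg goes to the center with probability at most $2/s$. So with probability at least $7/8$ the walk sees at most two nodes. Apply Lemma 8 with $m=2$.

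(b) Here $g=\sum_{s<T}P^s(i,i)$. Each node first visited by time $T$ receives, in expectation, at least $g$ visits by time $2T$. So the expected number of distinct nodes seen by time $T$ is at most $2T/g$. With probability at least $7/8$, this number is at most $16T/g\le32\lfloor T/g\rfloor$. Apply Lemma 8 with $m=32\lfloor T/g\rfloor$, including the walk in the seed. ∎
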